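# Sampled-Data Observers for the Nonlinear Kuramoto-Sivashinsky Equation with Neumann Conditions: Generic Non-Local Outputs Fail Only at Steady Fronts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when generic non-local outputs allow global state estimation for the nonlinear Kuramoto-Sivashinsky (K-S) equation on an interval. We assume Neumann-type boundary conditions and a time-independent forcing term, possibly zero, whose even periodic extension is analytic. The anti-diffusion coefficient $q$ is arbitrary. We prove that a non-constant difference of two solutions spans an infinite-dimensional space unless both solutions are steady fronts. It follows that, for almost every kernel, one non-local output distinguishes any two solutions on the global attractor that are not both steady fronts. For such kernels, a global exponential observer that is robust to noise and to sufficiently fast uncertain sampling exists if and only if a Hautus-type test holds at the steady fronts. Almost any three outputs pass the test, and so do two suitable ones. Without forcing, the minimal number of outputs is one for $q<\pi^2$ and two for $q\ge\pi^2$. The observer is of moving-horizon type, and the bound on the sampling period is not explicit.

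## 1. Introduction

The state of a system described by Partial Differential Equations (PDEs) usually has to be estimated from a few sensors, read at discrete and irregular times. Karafyllis and Ahmed-Ali [1], following the approach of [2], designed a sampled-data observer for the linear K-S equation with one non-local output $\langle c,u\rangle$. They need a detectability assumption on finitely many modes, and they observe that it holds for generic kernels $c$ and coefficients $q$. The K-S equation is of interest mainly for its nonlinear, chaotic regime. This raises the question of what one generic non-local output can see in the nonlinear equation.

The available results fall into two groups. The first group consists of constructive designs. Those that handle large solutions of the nonlinear equation need a number of sensors that increases with the instability [3, 4, 5]. Those that use a fixed small number of sensors or actuators concern the linearization or are local [6, 7, 8].

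The second group consists of qualitative results on the attractor. Four nearby point values determine periodic K-S solutions [9, 10]. Embedding theorems [11, 12, 13] give reconstruction from one generic *nonlinear* output. On this basis, Kalantarov, Kostianko and Zelik [14] showed that one polynomial functional is determining for a dissipative parabolic equation with finitely many equilibria. They also showed by example that linear functionals do not suffice in general. In finite dimensions, a linear output can be kept if the dynamics is perturbed instead [15]. Measurement counts for the K-S equation based on embedding theory are studied in [16].

Linear outputs present a specific difficulty. If the difference of two solutions stays in a subspace of dimension $d$, then equality of their entire output records imposes only $d$ conditions on the kernel. A genericity argument must therefore exclude such pairs of solutions, for the given equation and on an attractor that is not known.

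In the present contribution we exclude them, under the boundary conditions of [1], for every $q$ and every time-independent forcing term with an analytic even periodic extension. A *steady front* is a solution of the form $U(x)+\kappa t$. We prove that:

(i) a non-constant difference of two solutions, or solution of the linearized equation, can have finite-dimensional span only along steady fronts (Theorem 1);

(ii) for almost every kernel supported in a given interval, one output identifies, among the solutions on the attractor, *every* solution that is not a steady front (Theorem 2);

(iii) for such kernels, a robust global exponential observer with sufficiently fast sampling exists exactly when a test on the steady fronts holds (Theorem 3);

(iv) almost any three outputs, and two suitable outputs, pass this test, while without forcing one output can pass it only for $q<\pi^2$ (Theorems 4 and 5).

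The equation is never perturbed, and no assumption is made on its periodic orbits.

The main new step is (i). We show that a finite-dimensional span forces complex poles of the solution to collide at the boundary, and a residue computation rules out such a collision. The form of these poles is known from Painlevé analysis [17]. Pole and residue arguments were used for travelling waves in [18, 19]. The other tools are standard: the covering argument of [12], the smoothing criterion for finite dimension (see [20]), moving-horizon estimation [21, 22], and the link between observers and incremental detectability [23].

**Notation**

* $u[t]$ is the profile $x\mapsto u(t,x)$. The inner product and norm of $L^2(0,1)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.
* Let $\phi_0=1$ and $\phi_n=\sqrt2\cos(n\pi x)$. The space $X^s$ has the norm given by $\|u\|_s^2=\langle u,1\rangle^2+\sum_{n\ge1}(n\pi)^{2s}\langle u,\phi_n\rangle^2$. Its elements are identified with their even 2-periodic extensions, so their slopes $u_x$ are odd.
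* $\omega\subseteq(0,1)$ is a fixed non-empty open interval. Elements of $L^2(\omega)$ are extended by zero.
* A subset of a separable Hilbert space is *negligible* if it lies in a countable union of closed sets that are null for every non-degenerate Gaussian measure. Such a set is also meager. "Almost every" means outside a negligible set.
* $\mathcal S[[x]]$ and $\mathcal S((x))$ denote formal power series and formal Laurent series over a ring $\mathcal S$.

## 2. System Description and Assumptions

We consider the system

$$u_t=-u_{xxxx}-qu_{xx}-\tfrac12u_x^2+f,\qquad x\in(0,1),\tag{1}$$

$$u_x=u_{xxx}=0\quad\text{at }x=0\text{ and }x=1,\tag{2}$$

with $m\ge1$ non-local outputs

$$y=Cu+\xi,\qquad Cu=(\langle c_1,u\rangle,\dots,\langle c_m,u\rangle).\tag{3}$$

Here $q\in\mathbb R$, $c_i\in L^2(\omega)$, and $\xi$ is the measurement noise. **Throughout the paper, $f$ does not depend on time and its even 2-periodic extension is real analytic.** We write $B=\partial_x^4+q\partial_x^2$.

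If $u,v$ solve (1), (2), then their difference satisfies (2) and

$$w_t=-Bw-\tfrac12(a_1+a_2)w_x,\tag{4}$$

where the slopes $a_1=u_x$ and $a_2=v_x$ satisfy

$$\partial_ta_i=-Ba_i-a_i\,\partial_xa_i+f',\qquad i=1,2.\tag{5}$$

We call $(u,v,w)$ a *comparison triple* if $u,v$ solve (1), (2), $w$ solves (4), (2), and $u-v=\theta w$ for a real constant $\theta$. The case $\theta=0$ covers all solutions of the equation linearized along $u$.

Let $Z=L^2\times L^2\times X^1$ and $Z'=H_0^1\times H_0^1\times X^2$. We use three standard facts.

**(F1)** Every $u_0\in X^1$ generates a unique solution $u[t]=S(t)u_0$, $t\ge0$, and

$$\|u_x[t]\|\le e^{-t}\|u_x[0]\|+R_0.\tag{6}$$

One constant $R_0>0$ serves for all $q$ in a bounded interval.

**(F2)** On bounded subsets of $Z$, the solution $(a_1,a_2,w)$ of (4), (5) is a Lipschitz function of its initial value, uniformly for $0\le t\le1$. On such sets the time-one map is bounded and Lipschitz with values in $Z'$. The map $S(t)$ is differentiable, and its derivative is given by (4) with $u=v$.

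**(F3)** On open time intervals, $u,v,w$ are real analytic functions of $t$ with values in every $X^s$. Their profiles are real analytic in $x$.

Fact (F1) is the background-flow estimate of [24]. One subtracts from $u_x$ a smooth odd function $\Phi$ such that $\int(g_{xx}^2-qg_x^2+\frac12\Phi'g^2)\ge\int g^2$ for all odd periodic $g$, and the forcing only changes $R_0$. Fact (F2) and analyticity in time follow from [25, Chapter 3]. Analyticity in space follows by the Gevrey-norm method of [26], that is, by running the local existence argument with the weight $e^{t|\partial_x|}$.

Since (4) is linear in $w$, (F2) gives

$$\sup_{0\le s\le1}\|w[t+s]\|_1+\|w[t+1]\|_2\le K\|w[t]\|_1,\tag{7}$$

where $K\ge1$ depends only on a bound for $\|a_1[t]\|$ and $\|a_2[t]\|$. Fact (F2) and a diagonal argument also give the following *compactness property*. Suppose that solutions of (4), (5) are defined on intervals $[-s_n,0]$ with $s_n\to\infty$, and are uniformly bounded in $Z$ on each compact interval. Then a subsequence converges in $Z$, locally uniformly, to a solution on $(-\infty,0]$.

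A solution is *on the attractor* if it is defined for all $t\in\mathbb R$ and $\|u_x[t]\|$ is bounded. By (6), it then satisfies $\|u_x[t]\|\le R_0$.

A *steady front*, or simply a front, is a solution $U(x)+\kappa t$. We call $\kappa$ its speed. A solution is a front exactly when its slope does not depend on time, and then $\kappa=\langle f,1\rangle-\frac12\|U'\|^2$. The linearization at a front is the operator

$$L_U\phi=-B\phi-U'\phi'$$

with boundary conditions (2). Note that $L_U1=0$.

Let $\sigma\ge0$. Let $\Lambda\subseteq L^2(0,1)$ be a closed set in which the slope of the true solution eventually lies. The choice $\Lambda=L^2(0,1)$ imposes no restriction. Our test is the following.

**(A):** *For every front $U+\kappa t$ with $U'\in\Lambda$:*

**(A1)** *if $V+\kappa t$ is a front with the same speed and $CV=CU$, then $V=U$;*

**(A2)** *if $L_U\phi=\mu\phi$, $\operatorname{Re}\mu\ge-\sigma$ and $C\phi=0$, then $\phi=0$.*

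Assumption (A) involves only ordinary differential equations. For $f=0$, $U=0$ and $\sigma=0$, condition (A2) is the Hautus form of the assumption in [1]. We will see that the possibility of using one output for all solutions is decided by a condition that does not involve the kernel.

**(B):** *Fronts with different slopes have different speeds. For every front, each eigenvalue $\mu$ of $L_U$ with $\operatorname{Re}\mu\ge-\sigma$ has a one-dimensional eigenspace.*

## 3. Sampled-Data Observer Design

The design rests on two properties of the equation.

**Theorem 1:** *Let $(u,v,w)$ be a comparison triple on an open time interval $J$, with $w_x\not\equiv0$. If the profiles $w[t]$, $t\in J$, span a finite-dimensional space, then $u$ and $v$ are fronts.*

**Theorem 2:** *Almost every $c\in L^2(\omega)$ satisfies $\langle c,1\rangle\ne0$ and has the following property.*

**(O)** *Let $(u,v,w)$ be a comparison triple on $\mathbb R$, with $u,v$ on the attractor. Suppose that $w\not\equiv0$ and that $\|w[t]\|_1$ grows at most exponentially as $t\to-\infty$. If $\langle c,w[t]\rangle=0$ on an open time interval, then $u$ and $v$ are fronts.*

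*In particular, two different solutions on the attractor that are not both fronts have different outputs on every open time interval.*

We call a kernel *regular* if it satisfies the conclusions of Theorem 2.

Let $0=t_0<t_1<\dots$, with $t_j\to\infty$, be the sampling times. The observer has three parameters: a horizon $\tau>0$, a weight $\Gamma>0$ and a number of modes $N$. Define

$$\mathcal P=\{p\in\operatorname{span}(\phi_0,\dots,\phi_N):\ \|p_x\|\le4R_0\}.$$

Starting from any $\hat u_0\in X^1$, set for $i=0,1,\dots$

$$\hat u[t]=S(t-i\tau)\hat u_i,\qquad t\in[i\tau,(i+1)\tau),\tag{8}$$

$$J_i(p)=\|p\|_1+\Gamma\max_{t_j\in[i\tau,(i+1)\tau]}\big|CS(t_j-i\tau)(\hat u_i+p)-y(t_j)\big|,\tag{9}$$

$$\hat u_{i+1}=S(\tau)(\hat u_i+p_i),\qquad p_i\in\mathcal P,\quad J_i(p_i)\le2\min_{\mathcal P}J_i.\tag{10}$$

Thus the observer is a copy of the plant whose first $N+1$ modes are corrected once per horizon. The minimum exists because $J_i$ is continuous and coercive.

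**Theorem 3:** *Suppose that $c_1$ is regular and that Assumption (A) holds for given $\sigma\ge0$ and $\Lambda$. Then there exist $T,\tau,\Gamma>0$, an integer $N$, a rate $\lambda>\sigma$ and a function $M$ for which the observer (8)-(10) has the following property.*

**(P)** *Let $R>0$, let $u_0,\hat u_0\in X^1$ satisfy $\|u_0'\|,\|\hat u_0'\|\le R$, and suppose that $u_x[t]\in\Lambda$ for $t\ge R$. Then for every sampling schedule with $t_{j+1}-t_j\le T$, every noise and all $t\ge0$,*

$$\|\hat u[t]-u[t]\|_1\le M(R)\Big(e^{-\lambda t}\|\hat u_0-u_0\|_1+\max_{t_j\le t}e^{-\lambda(t-t_j)}|\xi(t_j)|\Big).\tag{11}$$

*Conversely, let $\Lambda=L^2(0,1)$ and let the kernels be arbitrary. Suppose that some rule that computes $\hat u[t]$ from $\hat u_0$ and the pairs $(t_j,y(t_j))$, $t_j\le t$, has property (P) with some $T>0$ and $\lambda>\sigma$. Then Assumption (A) holds.*

On the attractor, finitely many samples give Lipschitz-stable reconstruction. Call a finite set $\Theta\subset[0,\tau]$ *$T$-dense* if it meets every closed subinterval of length $T$.

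**Corollary 1:** *Suppose that $c_1$ is regular and that (A) holds on $\Lambda$ for every $\sigma\ge0$. Then there exist $\tau>T>0$ and $\Gamma>0$ such that*

$$\|u[\tau]-v[\tau]\|_1\le\Gamma\max_{t\in\Theta}|Cu[t]-Cv[t]|$$

*for every $T$-dense set $\Theta$ and all solutions $u,v$ on the attractor with $u_x[t]\in\Lambda$ for $0\le t\le\tau$.*

The next result counts the outputs that are needed.

**Theorem 4:** *Let $\Lambda=L^2(0,1)$.*

**(a)** *Almost every triple of kernels in $L^2(\omega)^3$ satisfies (A) for all $\sigma\ge0$. If the fronts have only finitely many different slopes, the same holds for almost every pair.*

**(b)** *If $0$ is an endpoint of $\omega$, then for each $\sigma\ge0$ a non-empty open set of pairs satisfies (A).*

**(c)** *Let $m=1$ and $\sigma\ge0$. If (B) holds, then almost every kernel satisfies (A). If (B) fails, then no kernel does.*

**Remarks on Theorems 1-4:**

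**(a)** Take $\omega=(0,1)$ and $\Lambda=L^2(0,1)$. The minimal number of non-local outputs for property (P) with a rate larger than $\sigma$ is one if (B) holds, and two otherwise. It does not grow with $q$ or with the dimension of the attractor.

**(b)** Estimate (11) is an input-to-output stability estimate with fading memory. The observer parameters and $T$ do not depend on the initial conditions or on the schedule. Only $M$ depends on $R$.

**(c)** Unlike the constants in [1], ours come from a compactness argument and are not explicit. The finite-dimensional problem in (10) need not be convex.

**(d)** With one output, a bound on $T$ cannot be avoided when $\Lambda$ contains a periodic orbit. Suppose that $u_x$ has minimal time period $P>0$, so that $u[t+P]=u[t]+\gamma$ for a constant $\gamma$. Put $v[t]=u[t+P/2]-\gamma/2$. Then $u-v$ changes sign under a time shift by $P/2$, so $C(u-v)$ vanishes on an arithmetic progression with step $P/2$. Hence (P) forces $T<P/2$ for every estimator.

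**(e)** Theorem 1 is not a purely local statement. For $f=0$, the functions $u=v=x^2/(2t)-q\ln t$ and $w=x^2/t^2+2q/t$ satisfy (1), (4) and the boundary conditions at $x=0$. Here $w$ has a two-dimensional span.

## 4. A Particular Case

For the classical unforced equation, the minimal number of outputs can be computed for every $q$.

**Theorem 5:** *Let $f=0$.*

**(a)** *Let $q\in\mathbb R$, $\sigma\ge0$ and $\delta>0$. Let $\Lambda$ be the set of functions whose $L^2$ distance from the slopes of the fronts is at least $\delta$. Then, for almost every single kernel in $L^2(\omega)$, the observer (8)-(10) with suitable parameters has property (P) with a rate $\lambda>\sigma$.*

**(b)** *Let $\omega=(0,1)$ and $\Lambda=L^2(0,1)$. The minimal number of non-local outputs for which some estimator has property (P) with a positive rate is one for $q<\pi^2$ and two for $q\ge\pi^2$.*

So for $q\ge\pi^2$ the one-output result of [1] has no global extension to the unforced nonlinear equation, whatever the kernel. For almost every kernel, the failure is caused by the fronts alone.

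**Example 1:** Let $f=0$ and $q=\pi^2/0.1212$. After rescaling, the slope equation is the odd periodic K-S equation of [27], where a Poincaré map is shown to have a compact invariant set with symbolic dynamics. The orbits through this set form a compact set without equilibria. By Theorem 5(a), almost every single kernel supported in an arbitrarily short interval allows all these chaotic solutions to be estimated. This holds from any initial guess and at any prescribed rate, provided that sampling is fast enough.

## 5. Proofs

We begin with two lemmas on poles. Both use the identity

$$(z^n)''''+120(z^{n-3})'=\chi(n)z^{n-4},\qquad\chi(n)=(n-3)\big(n(n-1)(n-2)+120\big).\tag{12}$$

The only integer zero of $\chi$ with $n\ge-2$ is $n=3$.

**Lemma 1** (cf. [17]): *Let $a$ be a formal Laurent series in $z$ over a field containing $\mathbb C$, with a pole of order $k\ge1$. Suppose that $a''''+qa''+aa'$ has a pole of order at most $k+1$. Then the polar part of $a$ is $120z^{-3}+\frac{60q}{19}z^{-1}$.*

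**Proof:** The terms $a''''$ and $aa'$ have poles of orders $k+4$ and $2k+1$, and their leading terms must cancel. Hence $k=3$, and the leading coefficient satisfies $360a_{-3}=3a_{-3}^2$. By (12), the coefficient of $z^{-6}$ gives $a_{-2}=0$. The coefficient of $z^{-5}$ gives $-456a_{-1}+1440q=0$. $\triangleleft$

**Lemma 2:** *Let $\ell\ge2$ be an integer. No rational function $F$ with an expansion $F=120\ell x^{-3}+A_1x^{-7}+O(x^{-11})$ at infinity satisfies*

$$F''''+FF'=\tfrac14(xF'+3F).\tag{13}$$

**Proof:** Suppose that $F$ is such a function. Lemma 1 with $q=0$ and the expansion at infinity give

$$F=120\sum_{j=1}^{\ell}(x-\zeta_j)^{-3}$$

with distinct $\zeta_j\in\mathbb C$. Put $p_n=\sum_j\zeta_j^n$. Then $A_1=1800p_4$.

Near a pole $\zeta$, write $z=x-\zeta$ and $F=120z^{-3}+\zeta/4+g(z)$, with $g$ regular. Equation (13) becomes

$$g''''+120(z^{-3}g)'+gg'=\tfrac{3\zeta}{16}+\tfrac14(zg'+3g).$$

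By (12), the coefficients of $1,z,z^2$ in $g$ vanish. Denote the coefficient of $z^3$ by $h$. Since $\chi(4)=144$, comparison of the terms of orders $0,1,2$ gives

$$F=120z^{-3}+\tfrac{\zeta}{4}+hz^3+\tfrac{\zeta}{768}z^4+O(z^7).$$

Consequently,

$$\begin{aligned}F^2&=120^2z^{-6}+60\zeta z^{-3}+O(1),\\(F')^2&=360^2z^{-8}-2160hz^{-2}-\tfrac{15}{4}\zeta z^{-1}+O(1),\\(F'')^2&=1440^2z^{-10}+17280hz^{-4}+45\zeta z^{-3}+O(1).\end{aligned}$$

The sum of the finite residues of a rational function equals the coefficient of $x^{-1}$ at infinity. We apply this to three functions.

| Function | Residue at $\zeta$ | Coefficient of $x^{-1}$ at infinity |
|---|---|---|
| $x^5F^2$ | $120^2+600\zeta^4$ | $120^2\ell^2$ |
| $x^9F^2$ | $126\cdot120^2\zeta^4+2160\zeta^8$ | $432000\,\ell p_4$ |
| $96x^7(F')^2+x^9(F'')^2$ | $112\cdot360^2+1260\zeta^8$ | $112\cdot360^2\ell^2$ |

In the last row the unknown $h$ cancels, because $96\cdot7\cdot2160=84\cdot17280$. The three rows give

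$$p_4=24\ell(\ell-1),\qquad p_8=(200\ell-840)p_4,\qquad p_8=11520\,\ell(\ell-1).$$

Since $\ell\ge2$, we obtain $200\ell-840=480$. Thus $\ell=33/5$, which is not an integer. $\triangleleft$

**Proof of Theorem 1:** Put $a_1=u_x$, $a_2=v_x$ and $b=w_x$. These functions are odd in $x$. They satisfy (5) and

$$b_t=-Bb-\tfrac12\big((a_1+a_2)b\big)_x,\qquad a_1-a_2=\theta b.\tag{14}$$

By (4), $(a_1+a_2)b=-2(w_t+Bw)$. Hence there is a finite-dimensional complex space $E$ of analytic 2-periodic functions that contains all profiles of $b$ and of $(a_1+a_2)b$.

We identify analytic functions of $x$ with their Taylor series at $0$, and we fix a basis of $E$. For a $\mathbb C$-algebra $\mathcal S$, let $\mathcal SE$ be the $\mathcal S$-span of $E$ in $\mathcal S[[x]]$. The coordinates of an element of $\mathcal SE$ are fixed $\mathbb C$-linear combinations of finitely many of its Taylor coefficients.

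By (F3), it suffices to prove that the Taylor coefficients of $a_1$ and $a_2$ are constant in time. Suppose that one of them, denoted by $\eta_1$, is not constant. We will let $\eta_1$ tend to infinity in an algebraic sense and reach a contradiction.

*Step 1: Time derivatives.* Repeated use of (5) and (14) gives

$$\partial_t^nb=P_n(a_1,a_2,b).$$

Here $P_n$ is a polynomial in its arguments and their $x$-derivatives, with coefficients in $\mathbb C[[x]]$. It is linear in $b$ and has degree at most $n$ in $(a_1,a_2)$. Its part of degree $n$ is $D_0^nb$, where $D_0$ is the derivation that commutes with $\partial_x$ and satisfies

$$D_0a_i=-a_i\,\partial_xa_i,\qquad D_0b=-\tfrac12\big((a_1+a_2)b\big)_x.$$

Whenever the arguments satisfy $a_1-a_2=\theta_0b$ with $\theta_0\in\mathbb C$, we have

$$D_0^nb=\frac{(-1)^n}{n+1}\,\partial_x^n\Big(b\sum_{l=0}^na_1^la_2^{n-l}\Big).\tag{15}$$

Indeed, induction gives $D_0^na_i=(-\partial_x)^na_i^{n+1}/(n+1)$. The difference $a_1-a_2$ obeys the same rule under $D_0$ as $b$, so (15) holds for $\theta_0\ne0$. After the substitution $a_1=a_2+\theta_0b$ both sides are polynomials in $\theta_0$, so it also holds for $\theta_0=0$.

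*Step 2: Expansion in a small parameter.* The complex-valued real analytic functions on $J$ form an integral domain. In its field of fractions, let $\mathbb F$ be the subfield generated over $\mathbb C$ by the coordinates of $b$ and $(a_1+a_2)b$. It is finitely generated.

Since $b\ne0$, division of series and (14) show that $a_1,a_2\in\mathbb F[[x]]$. By (5) and (14), the time derivatives of $a_1,a_2,b$ also belong to $\mathbb F[[x]]$. Hence $\mathbb F$ is closed under $d/dt$, and

$$P_n(a_1,a_2,b)\in\mathbb FE\qquad\text{for all }n\ge0.\tag{16}$$

The non-constant function $\eta_1$ is transcendental over $\mathbb C$. Complete it to a transcendence basis $\eta_1,\dots,\eta_d$ of $\mathbb F$, and let $\mathbb K$ be an algebraic closure of $\mathbb C(\eta_2,\dots,\eta_d)$. By the Newton-Puiseux theorem, $\mathbb F$ embeds in $\mathbb K((\varepsilon))$ over $\mathbb C(\eta_2,\dots,\eta_d)$, with

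$$\eta_1=\varepsilon^{-r}\qquad\text{for some integer }r\ge1.\tag{17}$$

Let $\mathcal R=\mathbb K[[\varepsilon,x]]$. Since $E$ is finite-dimensional, $\mathbb K((\varepsilon))E\subset\mathcal R[1/\varepsilon]$. Therefore $b$ and $a_ib$ lie in $\mathcal R[1/\varepsilon]$, and $a_i$ lies in the field of fractions of $\mathcal R$.

Let $\nu$ be the order of divisibility by $\varepsilon$ on this field, and let $\mathcal O=\{g:\nu(g)\ge0\}$. The ring $\mathcal O$ is preserved by $\partial_x$, and $\mathcal O\cap\mathcal R[1/\varepsilon]=\mathcal R$. Setting $\varepsilon=0$ defines a ring homomorphism $\mathcal O\to\mathbb K((x))$, which we call *reduction*. It commutes with $\partial_x$, preserves oddness, and maps $\mathcal O\cap\mathbb K((\varepsilon))E$ into $\mathbb KE$.

Put $b_0=\varepsilon^{-\nu(b)}b$, and let $\beta\ne0$ be its reduction. By (16) and linearity,

$$P_n(a_1,a_2,b_0)\in\mathbb K((\varepsilon))E\qquad\text{for all }n\ge0.\tag{18}$$

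By the Weierstrass preparation theorem, $b_0$ is a unit of $\mathcal R$ times a monic polynomial in $x$. After replacing $\varepsilon$ by a root of $\varepsilon$, we may assume that this polynomial splits, with all its roots in $\varepsilon\mathbb K[[\varepsilon]]$.

Finally, we extend the time derivative. For $l\ge2$, the derivation $\partial/\partial\eta_l$ extends to $\mathbb K$ and acts on $\mathbb K((\varepsilon))$ coefficientwise. Put $\partial/\partial\eta_1=-r^{-1}\varepsilon^{r+1}\partial_\varepsilon$ and

$$D=\sum_{l=1}^d\dot\eta_l\,\frac{\partial}{\partial\eta_l}.$$

This derivation agrees with $d/dt$ on $\mathbb C(\eta_1,\dots,\eta_d)$, and hence on the algebraic extension $\mathbb F$. We let it act on series in $x$ coefficientwise. It preserves $\mathcal R[1/\varepsilon]$, and (5) holds with $D$ in place of $\partial_t$.

*Step 3: Both slopes belong to $\mathcal O$.* Suppose that $e=-\min(\nu(a_1),\nu(a_2))$ is positive. Let $\alpha_i$ be the reduction of $\varepsilon^ea_i$. The series $\alpha_1,\alpha_2$ are odd and are not both zero. They satisfy

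$$\alpha_1-\alpha_2=\theta_0\beta\ \text{ with }\theta_0\in\{0,\theta\},\qquad\beta\in\mathbb KE,\qquad(\alpha_1+\alpha_2)\beta\in\mathbb KE.\tag{19}$$

Multiply (18) by $\varepsilon^{ne}$ and reduce. Only the part of degree $n$ survives, so (15) gives

$$g_n^{(n)}\in\mathbb KE,\qquad\text{where }g_n=\beta\sum_{l=0}^n\alpha_1^l\alpha_2^{n-l}.\tag{20}$$

We may replace $\mathbb K$ by $\mathbb C$ in (19) and (20). To see this, let $\mathcal S\subset\mathbb K$ be the $\mathbb C$-algebra generated by:

* the coordinates of $\beta$ and of $(\alpha_1+\alpha_2)\beta$;
* the inverse of the lowest non-zero coefficient of $\beta$;
* the inverse of one non-zero coefficient of $\alpha_1$ or $\alpha_2$.

All series in (19) and (20) have coefficients in $\mathcal S$. Since $\mathcal S$ is finitely generated, the Nullstellensatz gives a $\mathbb C$-algebra homomorphism $\mathcal S\to\mathbb C$. Applying it preserves (19), (20) and oddness, and it keeps $\beta$ and $(\alpha_1,\alpha_2)$ non-zero.

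Now (19) shows that $\alpha_1,\alpha_2$ are 2-periodic functions, meromorphic near $\mathbb R$, with an analytic difference. At a real pole of either one we would have $g_n\sim(n+1)\beta\alpha_1^n$. This has a pole for large $n$, contrary to (20). So both functions are analytic on $\mathbb R$. They are odd, as is $\beta$, and therefore $g_n=O(x^{n+1})$ at $0$.

The identities

$$g_{n+1}=\alpha_1g_n+\beta\alpha_2^{n+1}=\alpha_2g_n+\beta\alpha_1^{n+1}$$

show that $g_n\not\equiv0$ for infinitely many $n$. For such an $n$, let $I_j>0$ be the norm of $g_n^{(j)}$ in $L^2(-1,1)$. Integration by parts gives $I_j^2\le I_{j-1}I_{j+1}$, so the ratios $I_{j+1}/I_j$ are non-decreasing. Since $g_n^{(n)}\in E$, we have $I_{n+1}/I_n\le K_E$, with $K_E$ depending only on $E$. Hence

$$I_n\le K_E^nI_0.$$

On the other hand, Taylor's formula at $0$ and Young's inequality give $I_0\le I_n/n!$. Thus $n!\le K_E^n$ for infinitely many $n$, which is false. We conclude that $a_1,a_2\in\mathcal O$.

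*Step 4: At least two poles collide at $x=0$.* By Step 3, $a_ib_0\in\mathcal R$. Weierstrass division and partial fractions express $a_i$ as an element of $\mathcal R$ plus polar parts at the roots of $b_0$. These polar parts have coefficients in $\mathbb K((\varepsilon))$. They are the same for $a_1$ and $a_2$, because $a_1-a_2=\theta b$ has no poles.

Let $x_j$ be a pole of order $k$, and expand in $z=x-x_j$. The derivation $D$ preserves $\mathcal R[1/\varepsilon]$, and

$$D(x-x_j)^{-n}=n(Dx_j)(x-x_j)^{-n-1}.$$

Hence $Da_i$ has a pole of order at most $k+1$ at $x_j$. Equation (5) and Lemma 1 give

$$a_i=h_i+\sum_{j=1}^{\ell}\left(\frac{120}{(x-x_j)^3}+\frac{60q}{19(x-x_j)}\right),\qquad h_i\in\mathcal R,\tag{21}$$

with distinct $x_j\in\varepsilon\mathbb K[[\varepsilon]]$.

If $\ell=0$, then all Taylor coefficients of $a_1,a_2$ lie in $\mathbb K[[\varepsilon]]$, contrary to (17). No $x_j$ is zero, because $a_i\in\mathbb F[[x]]$. The set of poles is invariant under $x\mapsto-x$, because $a_i$ is odd. Therefore $\ell\ge2$.

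Let $\bar a_i$ be the reduction of $a_i$. By (21) and (18),

$$\bar a_i=120\ell x^{-3}+O(x^{-1}),\qquad P_n(\bar a_1,\bar a_2,\beta)\in\mathbb K[[x]]\quad\text{for all }n\ge0.\tag{22}$$

*Step 5: The collision is impossible.* Let $\beta_*x^k$ be the lowest term of $\beta$. Consider the system

$$A_s=-A_{xxxx}-AA_x,\qquad Y_s=-Y_{xxxx}-(AY)_x,\tag{23}$$

with data $A=120\ell x^{-3}$ and $Y=x^k$ at $s=0$. Its unique solution in formal power series in $s$ has the form

$$A=\sum_{n\ge0}A_ns^nx^{-3-4n},\qquad Y=\sum_{n\ge0}Y_ns^nx^{k-4n},$$

with rational coefficients.

Compare it with the formal solution of the evolution equations in (5), (14) with data $(\bar a_1,\bar a_2,\beta)$. By induction, the coefficient of $s^n$ in either slope is $A_nx^{-3-4n}$ plus higher powers of $x$, because $q$ and $f$ contribute only to higher powers. In the same way,

$$\tfrac1{n!}P_n(\bar a_1,\bar a_2,\beta)=\beta_*Y_nx^{k-4n}+O(x^{k-4n+1}).$$

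By (22), $Y_n=0$ whenever $4n>k$. So $Y$ is a non-zero polynomial.

By (23), $(AY)_x$ is then a polynomial. The series $AY$ consists of multiples of $s^nx^{k-3-4n}$, so it is a polynomial too. Setting $s=1$, we find that

$$F(x)=\sum_{n\ge0}A_nx^{-3-4n}$$

is the expansion at infinity of a rational function. At $s=1$ we have $A_s=-\frac14(xF'+3F)$, so $F$ satisfies (13). Since $A_0=120\ell$ with $\ell\ge2$, this contradicts Lemma 2. $\triangleleft$

The next lemma is a Gaussian form of the covering argument of [12].

**Lemma 3:** *Let $\mathcal K$ be a compact metric space whose upper box dimension is less than the integer $d$. Let $g_1,\dots,g_d$ be Lipschitz maps from $\mathcal K$ to a separable Hilbert space. Then, for almost every $c$, there is no $z\in\mathcal K$ at which $g_1(z),\dots,g_d(z)$ are linearly independent and all orthogonal to $c$.*

**Proof:** By taking a countable union, we may assume that the Gram determinant of the $g_i$ is bounded away from zero on $\mathcal K$. The exceptional set is then closed.

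Fix a non-degenerate Gaussian measure. The vector $(\langle c,g_i(z)\rangle)_{i\le d}$ has a density that is bounded uniformly in $z$. Choose an $r$-net of $\mathcal K$ with $O(r^{-d'})$ points, where $d'<d$. If $c$ is exceptional and has norm at most $R$, then this vector is $O(r)$ at some point of the net. That event has probability $O(r^{d-d'})$. Let $r\to0$ and then $R\to\infty$. $\triangleleft$

**Proof of Theorem 2:** For an integer $\sigma\ge1$, let $\mathcal K_\sigma\subset Z$ be the set of values at $t=0$ of the solutions of (4), (5) on $(-\infty,0]$ that satisfy

$$\|a_i[t]\|\le R_0,\qquad\|w[t]\|_1\le e^{\sigma|t|}.$$

This set is compact by the compactness property.

Let $\Psi$ be the time-one map followed by multiplication of the third component by $e^\sigma$. A time shift shows that $\mathcal K_\sigma\subseteq\Psi(\mathcal K_\sigma)$. By (F2) and the compact embedding $Z'\subset Z$, there is an integer $N_0$ such that the image under $\Psi$ of any subset of $\mathcal K_\sigma$ of diameter at most $r$ is covered by $N_0$ sets of diameter at most $r/2$. Iteration shows that the upper box dimension of $\mathcal K_\sigma$ is at most $\log_2N_0$. Fix an integer $d$ larger than this number.

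For $z\in\mathcal K_\sigma$, let $w_z$ be the third component of the forward solution from $z$. Apply Lemma 3 to the maps $z\mapsto w_z[s_i]|_\omega$, for every $\sigma$ and all rational times $s_1,\dots,s_d\in(0,1)$. Let $c$ avoid the resulting negligible sets and the hyperplane $\langle c,1\rangle=0$.

Let $(u,v,w)$ satisfy the hypotheses of (O). After scaling $w$, the point $(u_x[0],v_x[0],w[0])$ lies in some $\mathcal K_\sigma$. By analyticity in time, $\langle c,w[t]\rangle=0$ for all $t$.

Suppose that the profiles $w[t]$, $0<t<1$, span an infinite-dimensional space. Then $d$ of them, taken at rational times, are linearly independent. By analyticity in $x$, so are their restrictions to $\omega$. This contradicts the choice of $c$, so the span is finite-dimensional.

If $w_x$ vanished for $0<t<1$, then $\langle c,1\rangle\ne0$ would give $w=0$ for these times, and hence for all times. Thus Theorem 1 applies, and $u,v$ are fronts on $(0,1)$. By analyticity they are fronts on $\mathbb R$.

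For the last assertion take $w=u-v$. Its slope is bounded and its mean grows at most linearly. $\triangleleft$

The link with the observer is the following sampled detectability inequality.

**Proposition 1:** *Suppose that $c_1$ is regular and that (A) holds. For every $\rho>0$ there exist $\tau\ge3$, $\Gamma>0$ and $T\in(0,1)$ with the following property. Let $u,v$ be solutions with $\|u_x[0]\|,\|v_x[0]\|\le6R_0$ and $u_x[t]\in\Lambda$ for $0\le t\le\tau$. Then, for every $T$-dense set $\Theta$, the difference $w=u-v$ satisfies*

$$\|w[\tau]\|_2\le\rho e^{-\sigma\tau}\Big(\|w[0]\|_1+\Gamma\max_{t\in\Theta}|Cw[t]|\Big).\tag{24}$$

**Proof:** Let $K$ be the constant in (7) for slopes bounded by $7R_0$. Suppose that the claim fails for $\tau=n$, $\Gamma=ne^{\sigma n}$ and $T=1/n$, for every $n\ge3$. By (7), there are solutions $u_n,v_n$ and sets $\Theta_n$ such that $w_n=u_n-v_n$ satisfies

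$$K\|w_n[n-1]\|_1>\rho e^{-\sigma n}\|w_n[0]\|_1+\rho n\max_{\Theta_n}|Cw_n|.\tag{25}$$

In particular, $w_n[0]\ne0$.

Put $\sigma_n=\sigma+n^{-1/2}$, and let $s_n$ maximize $e^{\sigma_nt}\|w_n[t]\|_1$ on $[0,n-1]$. By (7) and (25),

$$e^{\sigma_ns_n}K^{s_n+1}\ge K^{-1}\rho\,e^{\sqrt n-\sigma_n}.$$

Hence $s_n\to\infty$. Put $\theta_n=\|w_n[s_n]\|_1$. Since $\theta_n\ge\|w_n[n-1]\|_1$, inequality (25) gives

$$\max_{\Theta_n}|Cw_n|/\theta_n\le K/(\rho n).$$

Shift time by $s_n$, divide $w_n$ by $\theta_n$, and apply the compactness property. Since the sampling gaps tend to zero, we obtain a solution $(a_1,a_2,w)$ on $(-\infty,0]$ with bounded slopes and

$$a_1[t]\in\Lambda,\qquad\|w[0]\|_1=1,\qquad\|w[t]\|_1\le e^{\sigma|t|},\qquad Cw[t]=0.$$

Because $\langle c_1,1\rangle\ne0$, we have $w_x[0]\ne0$. The slopes of $w_n$ are bounded, so $\theta_n$ is bounded along the subsequence. We may assume that $\theta_n\to\theta$, and then $a_1-a_2=\theta w_x$.

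Choose a solution $u$ with slope $a_1$, put $v=u-\theta w$, and continue these functions to positive times. This gives a comparison triple to which (O) applies. Hence $u$ and $v$ are fronts. Since $C(u-v)=0$ and $\langle c_1,1\rangle\ne0$, they have the same speed. By (A1), $u=v=U+\kappa t$, so that $w_t=L_Uw$.

The operator $L_U$ generates a compact analytic semigroup. On the spectral subspace for $\operatorname{Re}\mu<-\sigma$, this semigroup decays at a rate larger than $\sigma$. The backward bound on $w$ therefore forces its component in this subspace to vanish. Thus the complex span of the profiles $w[t]$, $t\le0$, is finite-dimensional. It is also non-zero, invariant under $L_U$ and annihilated by $C$. It contains an eigenfunction with $\operatorname{Re}\mu\ge-\sigma$, contrary to (A2). $\triangleleft$

**Proof of Theorem 3:** Take $\tau,\Gamma,T$ from Proposition 1 with $\rho=1/10$. By (7), the maps $CS(t)$, $0\le t\le\tau$, have a common Lipschitz constant $K_1$ on the set $\{u_0\in X^1:\|u_0'\|\le6R_0\}$. Choose $N\ge\Gamma K_1$, and let $G$ be the orthogonal projection onto $\operatorname{span}(\phi_0,\dots,\phi_N)$. Put

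$$e_i=\hat u_i-u[i\tau],\qquad\xi_i=\max_{t_j\in[i\tau,(i+1)\tau]}|\xi(t_j)|.$$

Since $e^{-\tau}<1/8$, estimate (6) gives

$$\|\hat u_{i+1}'\|\le\tfrac18\big(\|\hat u_i'\|+4R_0\big)+R_0.$$

So all slopes are bounded in terms of $R$, whatever the noise. Moreover, there is $i_0=i_0(R)\ge1$ with $i_0\tau\ge R$ such that $\|\hat u_i'\|\le2R_0$ and $\|u_x[i\tau]\|\le2R_0$ for $i\ge i_0$.

For every $i$ we have $\|p_i\|_1\le J_i(p_i)\le2J_i(0)$. Together with (7), this gives

$$\|e_{i+1}\|_2\le K_R(\|e_i\|_1+\xi_i),\qquad\sup_{i\tau\le t<(i+1)\tau}\|\hat u[t]-u[t]\|_1\le K_R\|e_i\|_1,\tag{26}$$

with $K_R$ independent of $i$, of the schedule and of the noise.

Now let $i\ge i_0$. Then $-Ge_i\in\mathcal P$, and this correction leaves the error $(I-G)e_i$. Hence

$$J_i(-Ge_i)\le\|e_i\|_1+\frac{\Gamma K_1}{(N+1)\pi}\|e_i\|_2+\Gamma\xi_i\le2\|e_i\|_2+\Gamma\xi_i.$$

Apply (24) to the true solution and the solution that starts from $\hat u_i+p_i$. Using (10), we get

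$$\|e_{i+1}\|_2\le\tfrac1{10}e^{-\sigma\tau}\big(\|e_i\|_1+J_i(p_i)+\Gamma\xi_i\big)\le\tfrac12e^{-\sigma\tau}\|e_i\|_2+\Gamma\xi_i.\tag{27}$$

Put $\lambda=\sigma+(\ln2)/(2\tau)$. The contraction factor in (27) equals $2^{-1/2}e^{-\lambda\tau}$. Use (26) for the first $i_0$ steps and between updates, use (27) for the remaining steps, and sum the geometric series. This gives (11).

For the converse, fix an allowed schedule and two solutions $u,v$. Run the estimator from $\hat u_0=v[0]$ with the exact samples of $v$. Estimate (11) gives $\hat u=v$. The same data are samples of $u$ with noise $C(v-u)$. Hence $w=u-v$ satisfies

$$\|w[t]\|_1\le M(R)\Big(e^{-\lambda t}\|w[0]\|_1+\max_{t_j\le t}e^{-\lambda(t-t_j)}|Cw[t_j]|\Big),\tag{28}$$

where $R$ bounds the two initial slopes. Applied to two fronts with the same speed and the same outputs, this gives (A1).

By differentiability of $S(t)$, inequality (28) also holds for real solutions of $w_t=L_Uw$. Suppose that $L_U\phi=\mu\phi$, $\phi\ne0$ and $C\phi=0$. Applying (28) to the real and imaginary parts of $e^{\mu t}\phi$ gives $\operatorname{Re}\mu\le-\lambda<-\sigma$. This proves (A2). $\triangleleft$

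**Proof of Corollary 1:** We use the cone argument of [28]. Put $w=u-v$, $b=w_x$ and $a=\frac12(u_x+v_x)$. By (F2), $\|a\|_\infty$ is uniformly bounded on the attractor.

Let $b_l$ be the coefficients of $b$ in the orthonormal sine basis, and let $\mu_l=-(l\pi)^4+q(l\pi)^2$. Let $\Pi$ be the projection onto the first $n$ sine modes. Put

$$\gamma=-\tfrac12(\mu_n+\mu_{n+1}),\qquad W=\|(I-\Pi)b\|^2-\|\Pi b\|^2.$$

For large $n$ we have $\gamma>0$, and (14) gives

$$\tfrac12\dot W+\gamma W\le-\sum_{l\ge1}|\mu_l+\gamma|\,b_l^2+\|a\|_\infty\|b\|\,\|b_x\|.$$

Since $\inf_l|\mu_l+\gamma|/l^2\to\infty$ as $n\to\infty$, we can fix $n$ so that the right-hand side is non-positive. The function $W$ is bounded on $\mathbb R$, so $W\le0$.

It follows that $\|b\|\le\sqrt2\|\Pi b\|$, and then (14) gives $\|\Pi b_t\|\le\sigma_0\|\Pi b\|$ for a constant $\sigma_0>0$. Also, $|\frac d{dt}\langle w,1\rangle|\le R_0\|b\|$. Hence there is a constant $K_0\ge1$ with

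$$\|w[0]\|_1\le K_0e^{\sigma_0t}\|w[t]\|_1\qquad\text{for all }t\ge0.$$

Apply Proposition 1 with $\sigma=\sigma_0$ and $\rho=1/(2K_0)$. The first term on the right of (24) is then absorbed by the left-hand side. $\triangleleft$

**Proof of Theorem 4:** The slope of a front solves

$$a'''+qa'+\tfrac12a^2=f-\kappa,\qquad a(0)=a''(0)=0,\quad a'(0)=\alpha,\tag{29}$$

for some $(\alpha,\kappa)\in\mathbb R^2$. Let $\Omega$ be the open set of parameters for which the solution of (29) exists on $[0,1]$. Fronts correspond to the zero set $\mathcal Z$ of the analytic map $H(\alpha,\kappa)=(a(1),a''(1))$ on $\Omega$. By (F1), (F2) and (29), the slopes of the fronts form a compact subset of $C^3[0,1]$. So $\mathcal Z$ is a compact subset of $\Omega$.

For fixed $\kappa$, the map $H(\cdot,\kappa)$ cannot vanish on an interval. Otherwise it would vanish on a whole component of its open domain, which is incompatible with the compactness of $\mathcal Z$. Each point of $\mathcal Z$ is therefore a simple zero, in $\alpha$, of $\partial_\alpha^nH_l$ for some $n\ge0$ and $l\in\{1,2\}$. By the implicit function theorem, $\mathcal Z$ is covered by countably many analytic graphs $\alpha=\alpha_i(\kappa)$.

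(a) A violation of (A) is a non-zero analytic function annihilated by $C$. We cover all candidates by countably many smooth families and apply Lemma 3 in $L^2(\omega)^3$, on compact parameter sets. A real function that is non-zero on $\omega$ imposes three independent conditions on the kernels. There are three cases.

* A difference of two fronts with the same speed is described by $\kappa$ and an additive constant. There are two parameters and three conditions.
* An eigenfunction is determined by the front, by $\mu$ and by $(\phi(0),\phi''(0))$. The last pair can be normalized to $(1,\zeta)$ or $(0,1)$. If $\mu$ is not real, then $(\kappa,\mu,\zeta)$ gives at most five real parameters. The real and imaginary parts of $\phi$ are linearly independent, so there are six conditions.
* If $\mu$ is real, we may take $\phi$ and $\zeta$ real. The characteristic determinant of the eigenvalue problem is analytic in $(\kappa,\mu)$, and at a front it does not vanish identically in $\mu$. As above, $\mu$ lies on one of countably many analytic graphs over $\kappa$. There remain two parameters and three conditions.

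In each case there are fewer parameters than conditions, so Lemma 3 applies.

If there are finitely many slopes, then $\kappa$ and $\mu$ range over countable sets. The numbers of parameters become $1,2,1$. Two kernels give $2,4,2$ conditions, respectively, and Lemma 3 applies again.

(b) Consider all $\phi$ with $\|\phi\|=1$ that satisfy (2) and

$$B\phi+\tfrac12(U'+V')\phi'+\mu\phi=0,$$

where $U',V'$ are slopes of fronts and $\operatorname{Re}\mu\ge-\sigma$. Up to normalization, these include all candidates for a violation of (A).

Multiplication by $\bar\phi$ and integration give uniform bounds for $\|\phi''\|$ and $|\mu|$. The equation then bounds $\phi$ in $H^4(0,1)$. Gronwall's inequality for the initial value problem at $x=0$ gives a uniform positive lower bound for $|\phi(0)|+|\phi''(0)|$.

Let $c_1\ge0$ be a smooth function with integral one and compact support in $\omega$, and put $c_2=c_1''$. If this support is close enough to $0$, then $C\phi$ is uniformly close to $(\phi(0),\phi''(0))$. So $|C\phi|$ has a uniform positive lower bound. This persists under small $L^2$ perturbations of the kernels.

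(c) One functional always vanishes on a non-zero element of a two-dimensional space. An eigenspace of dimension two with $\operatorname{Re}\mu\ge-\sigma$ therefore violates (A2). If two fronts with $U'\ne V'$ have the same speed, apply the same remark to the span of $U-V$ and $1$. Either $C1=0$, which violates (A2), or $C(U-V+\gamma)=0$ for a constant $\gamma$, which violates (A1).

Now suppose that (B) holds. Then $\partial_\alpha H\ne0$ on $\mathcal Z$, since otherwise a primitive of $\partial_\alpha a$ would be a non-constant element of $\ker L_U$. Near each of its points, $\mathcal Z$ is therefore either that single point or an analytic graph over an open interval of values of $\kappa$.

The non-isolated points of $\mathcal Z$ thus form a compact set on which $\kappa$ has no maximum. This set must be empty, so $\mathcal Z$ is finite. Up to scaling, there are finitely many eigenfunctions to be tested in (A2), and almost every kernel annihilates none of them. One of them is the constant $1$, so (A1) follows from the first part of (B). $\triangleleft$

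**Proof of Theorem 5:** In part (a), $\Lambda$ contains no slope of a front, so (A) holds trivially. The claim follows from Theorems 2 and 3.

For part (b), by Theorems 2-4 it suffices to show that (B) with $\sigma=0$ holds exactly when $q<\pi^2$. The slope $a$ of a front satisfies $\|a''\|^2=q\|a'\|^2$, and the eigenvalues of $L_0$ are $\mu_n=-(n\pi)^4+q(n\pi)^2$, $n\ge0$.

If $q<\pi^2$, then Wirtinger's inequality gives $a=0$. Also $\mu_0=0$ and $\mu_n<0$ for $n\ge1$, so (B) holds. If $q=k^2\pi^2$ with an integer $k\ge1$, then $\mu_0=\mu_k=0$, so (B) fails.

It remains to consider $k^2\pi^2<q<(k+1)^2\pi^2$ with $k\ge1$. Then $q<4k^2\pi^2$. On the space of odd $(2/k)$-periodic $L^2$ functions, consider the maps

$$a\mapsto a+\partial_x^{-4}(\tilde q\,a''+aa'),\qquad0\le\tilde q\le q.$$

They are compact perturbations of the identity. Their zeros are slopes of fronts for the coefficient $\tilde q$, and are uniformly bounded by (F1).

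For $\tilde q=0$ the only zero is $a=0$, and it has index $1$. So the Leray-Schauder degree on a large ball equals $1$ for all $\tilde q$. For $\tilde q=q$, the linearization at $0$ has eigenvalues $1-q/(nk\pi)^2$, $n\ge1$. None is zero and exactly one is negative, so the index of $0$ is $-1$. Hence there is a front with slope $a\ne0$.

Let $2/l$ be the minimal period of $a$. The function $a(\cdot+1/l)$ is odd and 2-periodic, solves the same stationary equation, and differs from $a$. The two corresponding fronts have the same speed $-\frac12\|a\|^2$. So (B) fails. $\triangleleft$

## 6. Conclusion and Perspective

For the K-S equation with boundary conditions (2) and time-independent analytic forcing, almost every non-local output separates all solutions on the attractor except possibly pairs of steady fronts. For such outputs and sufficiently fast sampling, the existence of a robust global exponential observer reduces to a test on ordinary differential equations. This test also gives the minimal number of outputs.

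Several questions remain open. The proof of Theorem 1 uses the symmetry at the boundary to force a collision of poles, so it does not cover periodic solutions without symmetry. It does not cover time-dependent or non-analytic forcing either. We do not know whether the unforced equation has finitely many front slopes for every $q$. If it does, almost every pair of kernels is sufficient. Finally, explicit bounds for the sampling period and an observer without on-line optimization would make the result easier to use.
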